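# Diminishing Marginal Risk for Independent Losses: A Characterization of the Entropic Value-at-Risk among g-Entropic Families

Claude

*Autonomous unpublished manuscript*

**Abstract** A risk measure has *diminishing marginal risk* if the capital that a loss adds to a pool of independent bounded losses never grows when the pool is enlarged. We show that the *entropic value-at-risk* (EVaR) has this property, so that its Shapley allocation in such a pool lies in the core. Our main result is a converse. If the *g-entropic* risk measures generated by a closed convex function $g$ have the property at every divergence level, then they mix the expectation, in a fixed proportion, with either the EVaR or the worst-case risk measure. No smoothness of $g$ is assumed. We also find all spectral risk measures with the property. Apart from mixtures of the expectation and the worst case, they are those whose distortion $h$ has a continuous negative second derivative on $]0,1[$ with $-1/h''$ concave. This excludes the *conditional value-at-risk* (CVaR) at every confidence level in $]0,1[$.

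**Keywords** Capital allocation · Coherent risk measure · Entropic value-at-risk (EVaR) · g-entropic risk measure · Shapley value · Spectral risk measure · Submodularity

## 1 Introduction

A coherent risk measure [1] rewards pooling: a loss never adds more capital to a pool than it needs on its own. It is natural to expect also that it adds less to a large pool than to a part of that pool. In this case the capital is a submodular function of the set of members. Its Shapley allocation then lies in the core [2], and no member's share increases when a new member arrives [3].

The mathematical finance literature shows that this is too much to ask for arbitrarily dependent losses. Denault [4] proved that a coherent risk measure that is submodular on all pools must be linear. Csóka and Pintér [5] showed that, in general, no allocation rule combines core membership, equal treatment and strong monotonicity.

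The operations research and actuarial literatures contain positive results under further assumptions. Ghamami and Glasserman [6], whose work is the closest to ours, gave conditions under which the standard deviation and other risk measures are submodular functions of a set of trades. Özen et al. [7] studied the corresponding question for newsvendor games with particular demand distributions. Blier-Wong and Lauzier [8] studied risk-sharing pools in which entry does not harm the incumbents. The submodularity examined by Wang and Yu [9] is a different property. It concerns pointwise maxima and minima of losses, and it holds for the CVaR. Outside risk measurement, the entropy of a sum of independent random variables is known to be a submodular function of the set of summands [10].

Ahmadi-Javid [11] introduced the EVaR because it can be computed efficiently for sums of independent losses, and he placed it in the class of g-entropic risk measures. This suggests the following question, which we have not found in the literature. Which coherent risk measures are submodular on all pools of *independent* losses, whatever their distributions?

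We answer this question, for bounded losses, in two classes. First, the EVaR has the property, and the relative entropy is the only divergence whose risk measures have it at every level. Uniqueness holds up to rescaling, mixing with the expectation, and the degenerate mixtures of the expectation and the worst case. Second, a nondegenerate spectral risk measure [12] has the property exactly when its distortion $h$ is twice continuously differentiable on $]0,1[$ with $-1/h''$ positive and concave.

The positive halves of these results use known tools, namely Topkis's argument for partial minimization [13] and the convexity of generalized entropies due to Latała and Oleszkiewicz [14]. Most of the work lies in the two converses.

Section 2 fixes the notation and gives an example. Section 3 treats the EVaR, Sect. 4 the spectral risk measures, and Sect. 5 the g-entropic ones. Section 6 concludes.

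## 2 Mathematical Preliminaries

We work on an atomless probability space. Random variables represent losses and belong to $\mathbf L_\infty$. A risk measure $\rho:\mathbf L_\infty\to\mathbb R$ is *coherent* if it is translation invariant, subadditive, monotone and positively homogeneous. These are properties P1–P4 of [11], and they imply continuity in the supremum norm. All our risk measures are law invariant. We study the following additional property.

(P5) Diminishing Marginal Risk: for all independent $X,Y,Z\in\mathbf L_\infty$,
$$\rho(X+Y+Z)-\rho(Y+Z)\le\rho(X+Z)-\rho(Z).$$

Equivalently, for all independent $X_1,\dots,X_n$, the function $c(C):=\rho(\sum_{i\in C}X_i)$ satisfies
$$c(C\cup C')+c(C\cap C')\le c(C)+c(C').$$
An allocation of $c(\{1,\dots,n\})$ among the members is in the *core* if no coalition $C$ pays more than $c(C)$.

The expectation and the essential supremum are additive on independent sums. Their convex combinations therefore satisfy P5, and we call them *degenerate*.

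For $\alpha\in]0,1]$, put $\mathrm{VaR}_{1-\alpha}(X):=\inf\{t:\Pr(X\le t)\ge1-\alpha\}$ and
$$\mathrm{EVaR}_{1-\alpha}(X):=\inf_{z>0}z^{-1}\bigl(\ln\mathrm E(e^{zX})-\ln\alpha\bigr).$$

Let $g$ be a closed convex function with $g(1)=0$, taken to be $+\infty$ on $]-\infty,0[$, and let $\beta>0$. The *g-entropic risk measure with divergence level* $\beta$ is
$$\mathrm{ER}_{g,\beta}(X):=\sup\{\mathrm E(DX):D\ge0,\ \mathrm E(D)=1,\ \mathrm E(g(D))\le\beta\}.$$
For $g(x)=x\ln x$ and $\beta=-\ln\alpha$, this is the EVaR [11, Theorem 3.3]. With $g^*$ denoting the conjugate of $g$, a change of variables in [11, Theorem 5.1] gives
$$\mathrm{ER}_{g,\beta}(X)=\inf_{\mu\in\mathbb R,\,t>0}\Bigl\{\mu+t\beta+t\,\mathrm E\,g^*\Bigl(\frac{X-\mu}{t}\Bigr)\Bigr\}.\tag{1}$$

Let $h:[0,1]\to[0,1]$ be concave and nondecreasing, with $h(0)=0$ and $h(1)=1$, and write $S_X(t):=\Pr(X>t)$. The *spectral risk measure with distortion* $h$ is
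$$\rho_h(X):=t_0+\int_{t_0}^\infty h(S_X(t))\,dt,$$
where $t_0$ is any lower bound for $X$. It is degenerate exactly when $h$ is affine on $]0,1]$. The distortion $h(s)=\min\{s/\alpha,1\}$ gives $\mathrm{CVaR}_{1-\alpha}$.

Independence alone does not make the Shapley allocation stable.

**Example 2.1** Let $0<\alpha<1/2$, and let $X_1,X_2,X_3$ be independent Bernoulli variables with means $\alpha,\alpha,1/2$. Under $\mathrm{CVaR}_{1-\alpha}$, each loss alone requires capital $1$, and
$$c(\{1,2\})=1+\alpha,\qquad c(\{1,3\})=c(\{2,3\})=\tfrac32,\qquad c(\{1,2,3\})=2+\tfrac\alpha2.$$
Thus $X_3$ adds $1/2$ to $X_1$, but adds $1-\alpha/2$ to $X_1+X_2$. The Shapley allocation charges the first two members $(7+4\alpha)/6>1+\alpha$ in total, so they gain by leaving the pool.

## 3 Entropic Value-at-Risk

The EVaR satisfies a stronger form of P5, which applies to portfolio weights. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

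**Theorem 3.1** *Let $X_1,\dots,X_n\in\mathbf L_\infty$ be independent and $\alpha\in]0,1]$. The function $f(\boldsymbol w):=\mathrm{EVaR}_{1-\alpha}(\sum_iw_iX_i)$ satisfies*
$$f(\boldsymbol w\vee\boldsymbol w')+f(\boldsymbol w\wedge\boldsymbol w')\le f(\boldsymbol w)+f(\boldsymbol w'),\qquad\boldsymbol w,\boldsymbol w'\in\mathbb R_+^n.\tag{2}$$
*In particular, the EVaR satisfies P5.*

*Proof* Put $\Lambda_i(z):=\ln\mathrm E(e^{zX_i})$. By independence, $f(\boldsymbol w)=\inf_{z>0}F(\boldsymbol w,z)$, where
$$F(\boldsymbol w,z)=-\frac{\ln\alpha}{z}+\sum_i\int_0^{w_i}\Lambda_i'(zu)\,du.$$
Each $\Lambda_i'$ is nondecreasing. Hence, for $z\le z'$,
$$
\begin{aligned}
&F(\boldsymbol w,z)+F(\boldsymbol w',z')-F(\boldsymbol w\vee\boldsymbol w',z)-F(\boldsymbol w\wedge\boldsymbol w',z')\\
&\qquad=\sum_{i:\,w_i<w_i'}\int_{w_i}^{w_i'}\bigl(\Lambda_i'(z'u)-\Lambda_i'(zu)\bigr)\,du\ge0.
\end{aligned}
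$$
The left-hand side of (2) is therefore at most $F(\boldsymbol w,z)+F(\boldsymbol w',z')$. By symmetry this also holds for $z>z'$, and taking infima proves (2). Weights in $\{0,1\}$ give P5. □

The *Euler allocation* in a pool $C$ charges member $i$ the derivative $\partial f/\partial w_i$ at the indicator vector of $C$. See [15] for its use with a risk measure based on the EVaR.

**Corollary 3.1** *For independent bounded losses and $\alpha\in]0,1[$, the Shapley and Euler allocations of $\mathrm{EVaR}_{1-\alpha}$ lie in the core. Under either rule, no member's charge increases when the pool is enlarged.*

*Proof* The Shapley allocation of any submodular cost function has both properties [2, 3]. For the Euler allocation, note that $z\Lambda_i'(z)-\Lambda_i(z)$ is nonnegative and nondecreasing for $z>0$. The infimum defining $c(C)$ is therefore reached at
$$z_C:=\sup\Bigl\{z>0:\sum_{i\in C}\bigl(z\Lambda_i'(z)-\Lambda_i(z)\bigr)\le-\ln\alpha\Bigr\}\in\,]0,\infty].$$
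Member $i$ pays $\Lambda_i'(z_C)$, where $\Lambda_i'(\infty)=\operatorname{ess\,sup}X_i$, and these charges sum to $c(C)$. Enlarging $C$ cannot increase $z_C$, so it cannot increase any charge. Summing over a coalition gives the core inequalities. □

The EVaR is very sensitive to rare losses. Some of this sensitivity is unavoidable for a bound on the VaR that satisfies P5.

**Proposition 3.1** *Let $\rho$ be a law-invariant coherent risk measure satisfying P5, and suppose that $\rho\ge\mathrm{VaR}_{1-\alpha}$ for some $\alpha\in]0,1[$. Then, for every event $A$,*
$$\rho(1_A)\ge\Pr(A)^{1/\ln(1/\alpha)}.$$
*Consequently, $\rho$ is not continuous in the $\mathbf L_p$ norm for $1\le p<\ln(1/\alpha)$.*

*Proof* Write $\rho(1_A)=\varphi(\eta)$, where $\eta=\Pr(A)>0$. Fix $\theta\in]\alpha,1[$ and $n\ge2$. Take events $B_1,\dots,B_n$ of probability $1-\theta^{1/n}$ such that $A,B_1,\dots,B_n$ are independent. By P5, the sequence
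$$r_k:=\rho\Bigl(1_A-\sum_{j\le k}1_{B_j}\Bigr),\qquad0\le k\le n,$$
is concave. The variable defining $r_n$ is nonnegative with probability at least $\theta>\alpha$, so $r_n\ge0$. By monotonicity and concavity,
$$\varphi(\eta\theta^{1/n})\ge r_1\ge(1-1/n)\varphi(\eta).$$
Starting from $\varphi(1)=1$, we obtain $\varphi(\theta^{k/n})\ge(1-1/n)^k$ for every $k\ge0$. Take $k=\lceil n\ln\eta/\ln\theta\rceil$, let $n\to\infty$, and then let $\theta\downarrow\alpha$. This proves the bound. Continuity in $\mathbf L_p$ would give $\varphi(\eta)=O(\eta^{1/p})$, which forces $p\ge\ln(1/\alpha)$. □

## 4 Spectral Risk Measures

The following classification is of independent interest, and it is also needed in Sect. 5.

**Theorem 4.1** *A nondegenerate spectral risk measure $\rho_h$ satisfies P5 if and only if, on $]0,1[$, the function $h$ is twice continuously differentiable, $h''<0$, and $-1/h''$ is concave.*

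*Proof* A jump of $h$ at $0$ contributes a multiple of the essential supremum, which cancels in P5. We may therefore assume that $h$ is continuous on $[0,1]$.

For a random variable $U$ with values in $[0,1]$, put $J(U):=h(\mathrm EU)-\mathrm Eh(U)$. If $X$ and $Z$ are independent, then $S_{X+Z}(t)=\mathrm ES_Z(t-X)$. Averaging the identity $\rho_h(Z+x)=\rho_h(Z)+x$ over the law of $X$ gives
$$\rho_h(X+Z)-\rho_h(Z)-\mathrm E(X)=\int_{\mathbb R}J\bigl(S_Z(t-X)\bigr)\,dt.\tag{3}$$

*Sufficiency.* Put $\gamma:=-h''$. We recall the argument of [14] that $J$ is convex. Since $1/\gamma$ is positive and concave, $(s,x)\mapsto\gamma(s)x^2$ is jointly convex. On a segment $U_\tau=U+\tau V$ with values in a compact subset of $]0,1[$, Jensen's inequality gives
$$\frac{d^2}{d\tau^2}J(U_\tau)=\mathrm E\bigl(\gamma(U_\tau)V^2\bigr)-\gamma(\mathrm EU_\tau)(\mathrm EV)^2\ge0.$$
By continuity of $h$, convexity extends to variables with values in $[0,1]$.

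If $Y$ takes finitely many values $y_j$ with probabilities $\pi_j$, it follows that
$$J\bigl(S_{Y+Z}(t-X)\bigr)\le\sum_j\pi_jJ\bigl(S_Z(t-y_j-X)\bigr).$$
Integrating in $t$ and using (3) gives P5. Uniform approximation extends it to all bounded $Y$.

*Necessity.* Put
$$G(u,v):=h\Bigl(\frac{u+v}2\Bigr)-\frac{h(u)+h(v)}2.$$
Suppose that $S_Z$ has finitely many affine pieces, with jumps allowed between them. Let $Y_\delta$ be uniform on $\{0,\delta\}$ and independent of $Z$. By (3),
$$\lim_{\delta\downarrow0}\frac{\rho_h(Y_\delta+Z)-\rho_h(Z)-\delta/2}{\delta}=\sum_tG\bigl(S_Z(t-),S_Z(t)\bigr)=:\Gamma(Z).$$
Indeed, the integrand is $G(S_Z(t-\delta),S_Z(t))$, and the intervals of length $\delta$ following the breakpoints produce $\Gamma(Z)$. Inside an affine piece, the integrand is a multiple of a second difference of the uniformly continuous function $h\circ S_Z$. Its integral telescopes to boundary terms of size $o(\delta)$.

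Thus P5 implies
$$\Gamma(X+Z)\le\Gamma(Z)\tag{4}$$
for $X$ uniform on $\{0,1\}$ and independent of $Z$.

We apply (4) to a long row of small atoms. Fix $1>s>s'>0$, numbers $x,x'\ge0$, and an integer $N\ge1$. Define
$$
(s_k,x_k):=\begin{cases}\bigl(s,\ x(1+k/N)\bigr),&-N\le k\le0,\\ \bigl(s',\ x'(1-(k-1)/N)\bigr),&1\le k\le N+1.\end{cases}
$$
For small $\varepsilon>0$, put $v_k:=s_k-\varepsilon\sum_{j\le k}x_j$ and $u_k:=v_k+\varepsilon x_k$. These numbers lie in $]0,1[$ and satisfy $u_k\ge v_k\ge u_{k+1}$.

There is a bounded $Z$ with $S_Z(k-)=u_k$ and $S_Z(k)=v_k$, such that $S_Z$ is affine between consecutive integers and has no other jumps. Since $x_{-N}=x_{N+1}=0$, inequality (4) becomes
$$\sum_{k=-N+1}^{N+1}G\Bigl(\frac{u_{k-1}+u_k}2,\frac{v_{k-1}+v_k}2\Bigr)\le\sum_{k=-N+1}^{N+1}\frac{G(u_{k-1},v_{k-1})+G(u_k,v_k)}2.\tag{5}$$

This inequality is linear in $h$. It remains true when all $u_k,v_k$ are shifted by the same amount within $]0,1[$. Let $h_r$ be the convolution of $h$ with a smooth probability density supported in $[-r,r]$. Then (5) also holds for $h_r$, provided that $r<s'<s<1-r$ and $\varepsilon$ is small.

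Put $\gamma_r:=-h_r''\ge0$. Divide (5), written for $h_r$, by $\varepsilon^2/8$ and let $\varepsilon\to0$. For $k\ne1$, the two limiting summands differ by $\gamma_r(s_k)(x_k-x_{k-1})^2/4$. These differences sum to $O(1/N)$. Letting $N\to\infty$ leaves the term $k=1$:
$$\gamma_r\Bigl(\frac{s+s'}2\Bigr)\Bigl(\frac{x+x'}2\Bigr)^2\le\frac{\gamma_r(s)x^2+\gamma_r(s')x'^2}2.\tag{6}$$

Taking $x=x'$ shows that $\gamma_r$ is convex. As $r\to0$, these nonnegative convex functions have locally bounded integrals, so they are locally uniformly bounded. A subsequence converges locally uniformly to a continuous function $\gamma$. Hence $h$ is twice continuously differentiable, $\gamma=-h''$, and $\gamma$ satisfies (6).

If $\gamma(s_0)=0$, then (6), with one of $x,x'$ equal to zero, shows that $\gamma$ vanishes near $s_0$. The zero set is then open and closed, so $h$ is affine, which was excluded. Thus $\gamma>0$. Taking $x=1/\gamma(s)$ and $x'=1/\gamma(s')$ in (6) shows that $1/\gamma$ is midpoint concave, and hence concave. □

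For example, P5 holds for $h(s)=2s-s^2$, which gives the expected maximum of two independent copies of the loss. It also holds for $h(s)=s-s\ln s$. It fails for $h(s)=s^p$ with $0<p<1$, for $h(s)=1-(1-s)^k$ with $k>2$, and for $\mathrm{CVaR}_{1-\alpha}$ with $0<\alpha<1$.

**Corollary 4.1** *The essential supremum is the only spectral risk measure that satisfies P5 and bounds $\mathrm{VaR}_{1-\alpha}$ from above for some $\alpha\in]0,1[$. Only degenerate spectral risk measures satisfy (2) for all independent bounded losses.*

*Proof* Suppose that $\rho_h$ satisfies P5 and is not the essential supremum. By Theorem 4.1, $h<1$ on $]0,1[$. For $\alpha<\Pr(A)<1$, we get $\rho_h(1_A)<1=\mathrm{VaR}_{1-\alpha}(1_A)$.

Next, if a nondegenerate $\rho_h$ satisfies (2), then $h$ is strictly concave by Theorem 4.1. Let $B_1,B_2,B_3$ be independent fair Bernoulli variables. Exactly two outcomes of $B_1+2B_2+3B_3$ coincide. Near $(w_1,w_2)=(1,2)$, the function $\rho_h(w_1B_1+w_2B_2+3B_3)$ is therefore an affine function plus $G(5/8,3/8)\,|w_1+w_2-3|$. Since $G(5/8,3/8)>0$, this violates (2). □

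## 5 Characterization

We now turn to the g-entropic risk measures. If $1$ is not an interior point of $\operatorname{dom}g$, then $\mathrm{ER}_{g,\beta}$ is the expectation. Otherwise we may subtract a supporting line at $1$ from $g$ without changing the risk measures. Lemmas 5.1–5.3 therefore use the following assumption.

(A) The point $1$ is interior to $\operatorname{dom}g$, $g\ge0$, and $\mathrm{ER}_{g,\beta}$ satisfies P5 for every $\beta>0$.

Put
$$a:=\inf\operatorname{dom}g\in[0,1[,\qquad\bar a:=\sup\operatorname{dom}g\in\,]1,\infty],\qquad\sigma:=\lim_{x\to\infty}g(x)/x\in[0,\infty].$$
We first treat divergences of linear growth.

**Lemma 5.1** *If (A) holds and $\sigma<\infty$, then $g=0$ on $[a,\infty[$.*

*Proof* Suppose not. The convex function $k(m):=g(1-m)+\sigma m$ vanishes at $0$ and is positive at some $m_0\in]0,1-a[$. Put $\beta:=k(m_0)$ and $\rho:=\mathrm{ER}_{g,\beta}$. Then $k(m)>\beta$ for $m>m_0$.

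For a loss with finitely many outcomes $z_i$ of probabilities $\pi_i>0$, the value of $\rho$ is
$$\max\Bigl\{\sum_iq_iz_i:\ q\ge0,\ \sum_iq_i=1,\ \sum_i\pi_ig(q_i/\pi_i)\le\beta\Bigr\}.\tag{7}$$
Extend (7) to vanishing probabilities by setting $0\cdot g(q/0):=\sigma q$. The constraint function is then jointly sublinear and lower semicontinuous in $(q,\pi)$.

The value (7) is continuous in $\pi$. Upper semicontinuity follows from compactness. For lower semicontinuity, let $\pi^j\to\pi$ and choose $\varepsilon_j\to0$ in $[0,1]$ with $\pi^j\ge(1-\varepsilon_j)\pi$. If $q$ is feasible for $\pi$, then $(1-\varepsilon_j)q+\pi^j-(1-\varepsilon_j)\pi$ is feasible for $\pi^j$ and tends to $q$.

For finitely valued $Z$ and $y\ge\max Z$, append an outcome $y$ of probability zero. Then (7) becomes
$$R(Z,y):=\max\{\mathrm E(DZ)+my:\ m\ge0,\ \mathrm E(D)+m=1,\ \mathrm Eg(D)+\sigma m\le\beta\}.$$
Further null outcomes not exceeding $y$ do not change this value. Also $R(Z,\max Z)=\rho(Z)$, because all slopes of $g$ are at most $\sigma$.

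Apply P5 to three independent variables. The background equals $y$ with probability $\varepsilon$ and is distributed as $Z$ otherwise. Each of the other two equals $0$ with probability $\varepsilon$ and $-\delta<0$ otherwise. Letting $\varepsilon\to0$ gives
$$R(Z-2\delta,y)+R(Z,y)\le2R(Z-\delta,y).$$
Since $R(Z-\delta,y)=R(Z,y+\delta)-\delta$, the convex function $R(Z,\cdot)$ is midpoint concave. It is therefore affine on $[\max Z,\infty[$.

By Jensen's inequality, the largest feasible $m$ is $m_0$. The slope of $R(Z,\cdot)$ is thus $m_0$, and for $y>\max Z$ every maximizer has $m=m_0$. Hence
$$\rho(Z)=m_0\max Z+\max\{\mathrm E(DZ):\mathrm E(D)=1-m_0,\ \mathrm Eg(D)\le g(1-m_0)\}.$$

The last constraint is the equality case of Jensen's inequality. It says that $D$ lies in the interval $[d_1,d_2]$ on which $g$ coincides with a chosen supporting line at $1-m_0$. Here $d_2<\infty$, since otherwise $g$ would vanish on $[1-m_0,\infty[$ and we would have $\beta=0$. Consequently $\rho$ is spectral, with
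$$h(s)=m_0+\min\{d_2s,\ 1-m_0-d_1(1-s)\},\qquad0<s\le1.$$

By Theorem 4.1, this piecewise affine function must equal $m_0+(1-m_0)s$. Thus $\rho(1_A)=(1+m_0)/2$ when $\Pr(A)=1/2$. However, let $m$ be slightly larger than $m_0$, and let $D=1+m$ on $A$ and $D=1-m$ elsewhere. Then $\mathrm Eg(D)\le k(m)/2\le\beta$, so $\rho(1_A)\ge(1+m)/2$. This is a contradiction. □

From now on, assume (A) and $\sigma=\infty$. The function $\Phi:=g^*$ is finite, convex and nondecreasing, with $\Phi(s)\ge s$ and $\Phi(0)=0$. Its right derivative satisfies $\Phi'(-\infty)=a$ and $\Phi'(\infty)=\bar a$.

Let $\nu$ be the positive measure $\Phi''$, which is finite on $]-\infty,0]$. Put
$$\psi(s):=s\Phi'(s)-\Phi(s)=g(\Phi'(s))\ge0,\qquad\text{so that}\quad d\psi=s\,d\nu.$$

The support of $\nu$ has at least two points. Otherwise $\bar a<\infty$ and $g$ is affine, hence zero, on $[a,\bar a]$. Then $\mathrm{ER}_{g,\beta}$ is spectral with $h(s)=\min\{\bar as,1-a(1-s)\}$, contrary to Theorem 4.1.

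Fix a bounded open interval $I$ containing two points of the support. Let $\mathcal P$ be the set of smooth, compactly supported probability densities $p$ that are positive on $I$ and satisfy
$$N(p):=\int(\Phi'-1)p\,ds=0.$$
This set is convex, and it is nonempty because $a<1<\bar a$. For $p\in\mathcal P$, the matrix
$$H_p:=\int\begin{pmatrix}1&s\\s&s^2\end{pmatrix}p(s)\,d\nu(s)$$
is positive definite. The next lemma is the infinitesimal form of P5 for a background loss with density $p$.

**Lemma 5.2** *Let $p\in\mathcal P$ and $V\in\mathbf L_\infty$, and define $Lf(s):=\mathrm Ef(s+V)-f(s)$. Then*
$$\int(L^2\Phi)p\,ds\le\boldsymbol m^{\mathsf T}H_p^{-1}\boldsymbol m,\qquad\boldsymbol m:=\Bigl(\int(L\Phi')p\,ds,\ \int(L\psi)p\,ds\Bigr)^{\mathsf T}.\tag{8}$$

*Proof* Choose $\beta:=\int\psi p\,ds$. This is positive, because $\psi\ge0$ and $d\psi$ does not vanish on $I$.

Let $Z,X_u,Y_v$ be independent, where $Z$ has density $p$. The variable $X_u$ is a copy of $V$ with probability $u$ and is zero otherwise, and $Y_v$ is defined likewise. The density $p_{u,v}$ of $W:=Z+X_u+Y_v$ is smooth, compactly supported, and polynomial in $(u,v)$. Hence the objective of (1) for $W$,
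$$F(\mu,t,u,v)=\mu+t\beta+t^2\int\Phi(s)\,p_{u,v}(\mu+ts)\,ds,$$
is smooth for $t>0$. Its gradient in $(\mu,t)$ is
$$\Bigl(1-\mathrm E\,\Phi'\Bigl(\frac{W-\mu}t\Bigr),\ \beta-\mathrm E\,\psi\Bigl(\frac{W-\mu}t\Bigr)\Bigr).$$

At $(0,1,0,0)$, this gradient vanishes. At that point its derivative in $(\mu,t)$ is $H_p$, its derivatives in $u$ and in $v$ are both $-\boldsymbol m$, and $F_{uv}=\int(L^2\Phi)p\,ds$.

The implicit function theorem provides a critical point depending smoothly on $(u,v)$. The value $R(u,v)$ of $F$ at this point satisfies
$$R_{uv}(0,0)=\int(L^2\Phi)p\,ds-\boldsymbol m^{\mathsf T}H_p^{-1}\boldsymbol m.$$
For small $u,v\ge0$, convexity of $F$ in $(\mu,t)$ gives $R(u,v)=\mathrm{ER}_{g,\beta}(W)$. Property P5 then reads $R(u,v)+R(0,0)\le R(u,0)+R(0,v)$, so $R_{uv}(0,0)\le0$. □

Inequality (8) is nonlinear in $p$. Since it holds on a convex set of densities, a minimax argument turns it into a linear differential inequality.

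**Lemma 5.3** *There is a constant $C$ such that $\Phi'(s)\le e^{Cs}$ for all large $s$. Moreover, there exist $b,\kappa\in\mathbb R$ and $\lambda\le0$ such that, with $A(s):=bs+\kappa s^2/2$, the measure $f:=e^{-A}\nu$ satisfies*
$$f''-\kappa f\le\lambda(\Phi'-1)e^{-A}\tag{9}$$
*in the sense of distributions on $\mathbb R$.*

*Proof* Fix $p\in\mathcal P$ supported in $[-r,r]$, and take $V$ to be a large constant $x$. The left-hand side of (8) is at least $\Phi(2x-r)-2\Phi(x+r)-r$. For $y\ge0$, we have $0\le\Phi'(y)\le\Phi(y+1)$ and $0\le\psi(y)\le y\Phi'(y)$. Therefore, for some constant $C_1$,
$$\Phi(2x-r)\le C_1x^2\,\Phi(x+r+1)^2.$$
Thus $\omega(y):=\ln\Phi(y+3r+2)$ satisfies $\omega(2y)\le2\omega(y)+O(\ln y)$. It follows that $2^{-j}\omega(2^j)$ is bounded above. Since $\omega$ is nondecreasing, $\omega(y)=O(y)$, which proves the first assertion.

Now let $p\in\mathcal P$ be arbitrary and let $V$ be uniform on $\{-x,x\}$. Move the differences in (8) onto $p$, divide by $x^4/4$, and let $x\to0$. After integration by parts,
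$$\int p''\,d\nu\le\boldsymbol n^{\mathsf T}H_p^{-1}\boldsymbol n,\qquad\boldsymbol n:=\Bigl(\int p'\,d\nu,\ \int sp'\,d\nu\Bigr)^{\mathsf T}.$$
For an affine function $\ell$, put
$$T_\ell(p):=\int(p''+2\ell p'+\ell^2p)\,d\nu.$$
The preceding inequality says exactly that $\min_\ell T_\ell(p)\le0$.

For each $p\in\mathcal P$, the set $\{\ell:T_\ell(p)\le0\}$ is compact, since $T_\ell(p)$ is a strictly convex quadratic in the two coefficients of $\ell$. Given $p_1,\dots,p_j\in\mathcal P$, the minimax theorem [16], with $\theta$ ranging over the probability simplex, gives
$$\min_\ell\max_iT_\ell(p_i)=\max_\theta\min_\ell T_\ell\Bigl(\sum_i\theta_ip_i\Bigr)\le0.$$
These compact sets thus have the finite intersection property. Hence a single $\ell(s)=b+\kappa s$ satisfies $T_\ell(p)\le0$ for all $p\in\mathcal P$.

The same inequality holds for every test function $p\ge0$ with $N(p)=0$. To see this, add a small multiple of an element of $\mathcal P$ and normalize. In particular, if $p_\pm\ge0$ and $N(p_\pm)=\pm1$, then $T_\ell(p_+)\le-T_\ell(p_-)$. Taking $\lambda$ to be the supremum of $T_\ell(p_+)$, we obtain
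$$T_\ell(p)\le\lambda N(p)\quad\text{for all test functions }p\ge0.\tag{10}$$

To determine the sign of $\lambda$, take $p=\eta^2$ with $\eta(s)=\eta_0(s/R)$, where $\eta_0\ne0$ is smooth and supported in $[-2,-1]$. Then, for some constant $C_2$,
$$p''+2\ell p'+\ell^2p=2\eta\eta''-2\eta'^2+(2\eta'+\ell\eta)^2\ge-C_2R^{-2}.$$
Since $\nu$ is finite on $]-\infty,0]$, we have $\liminf_{R\to\infty}T_\ell(p)\ge0$. On the other hand, $N(p)\to-\infty$ because $a<1$. Hence $\lambda\le0$.

Finally, for $p=e^{-A}q$ we have $p''+2\ell p'+\ell^2p=e^{-A}(q''-\kappa q)$. Thus (10) is equivalent to (9). □

By (9), $f''$ is a Radon measure. We may therefore identify $f$ with a continuous function whose derivative has locally bounded variation. We need one elementary fact about such functions.

**Lemma 5.4** *Suppose that $f\ge0$ and $f''\le\kappa f$ on $]s_0,\infty[$, and that $f$ is not identically zero there. Then $\kappa\ge0$, and $e^{\sqrt\kappa s}f(s)$ is nondecreasing on $]s_0,\infty[$.*

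*Proof* Put $k:=\sqrt{\max\{\kappa,0\}}$. Since $f''\le k^2f$, the function $e^{-ks}(f'+kf)$ is nonincreasing. If it were negative somewhere, then $(e^{ks}f)'$ would eventually be bounded above by a negative constant, contradicting $f\ge0$. Hence $e^{ks}f$ is nondecreasing.

If $\kappa<0$, then $k=0$, and $f$ is eventually bounded below by a positive constant. Then $f''$ is eventually bounded above by a negative constant, which again contradicts $f\ge0$. □

We can now prove the main result.

**Theorem 5.1** *Let $g$ be a closed convex function with $g(1)=0$ and $g=+\infty$ on $]-\infty,0[$. Then $\mathrm{ER}_{g,\beta}$ satisfies P5 for every $\beta>0$ if and only if one of the following holds.*

(i) *For some $a\in[0,1]$ and all $\beta>0$,*
$$\mathrm{ER}_{g,\beta}(X)=a\,\mathrm E(X)+(1-a)\operatorname{ess\,sup}X.$$

(ii) *For some $a\in[0,1[$ and $b>0$, we have $g=+\infty$ on $]-\infty,a[$ and, up to adding a multiple of $x-1$,*
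$$g(x)=\frac{x-a}{b}\ln\frac{x-a}{1-a},\qquad x\ge a.$$
*In this case,*
$$\mathrm{ER}_{g,\beta}(X)=a\,\mathrm E(X)+(1-a)\,\mathrm{EVaR}_{1-\alpha}(X),\qquad\alpha=e^{-b\beta/(1-a)}.$$

*Proof* The last formula follows by writing $D=a+(1-a)D'$ in the definition of $\mathrm{ER}_{g,\beta}$. Sufficiency then follows from Theorem 3.1 and the additivity of degenerate risk measures.

For necessity, we may assume (A). If $\sigma<\infty$, Lemma 5.1 gives (i). Suppose that $\sigma=\infty$, and take $b,\kappa,\lambda,f$ from Lemma 5.3.

Lemma 5.4 applies on some half-line. If $\lambda=0$, this is because $f''\le\kappa f$ on $\mathbb R$ and $\nu\ne0$. If $\lambda<0$, choose a half-line on which $\Phi'>1$. The right-hand side of (9) is negative there, so $f''\le\kappa f$ and $f$ cannot vanish identically there.

Hence $\kappa\ge0$. For large $s$, the density of $\nu$ is at least a positive multiple of
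$$\exp\bigl(\kappa s^2/2+(b-\sqrt\kappa)s\bigr).$$
The growth bound of Lemma 5.3 now forces $\kappa=0$.

It follows that $(\Phi'(s)-1)e^{-bs}$ is bounded below by a positive constant for large $s$. For $b\le0$ this holds because $\bar a>1$, and for $b>0$ it follows by integrating the lower bound on the density. If $\lambda<0$, then (9) would bound $f''$ above by a negative constant on a half-line, contradicting $f\ge0$. Therefore $\lambda=0$.

Now $f$ is concave and nonnegative on the whole line, so it is constant. Thus $\nu$ is a positive multiple of $e^{bs}ds$, and its finiteness on $]-\infty,0]$ gives $b>0$. Since $\Phi(s)-s$ attains its minimum value $0$ at $s=0$, we have $\Phi'(0)=1$. Together with $\Phi'(-\infty)=a$, this yields
$$\Phi(s)=as+\frac{1-a}b\bigl(e^{bs}-1\bigr).$$
Taking the conjugate gives (ii). □

In particular, the $\chi^2$, Hellinger, total variation, Jensen–Shannon and reverse Kullback–Leibler divergences each violate P5 at some level. Requiring a bound on the VaR removes the parameter $a$.

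**Corollary 5.1** *Suppose that $\mathrm{ER}_{g,\beta}$ satisfies P5 for all $\beta>0$, and that one member of this family bounds $\mathrm{VaR}_{1-\alpha}$ from above for some $\alpha\in]0,1[$. Then either every member is the essential supremum, or there is $b>0$ such that $\mathrm{ER}_{g,\beta}=\mathrm{EVaR}_{1-e^{-b\beta}}$ for all $\beta>0$.*

*Proof* Let $\alpha<\Pr(A)<1$. In both cases of Theorem 5.1, we have $1=\mathrm{VaR}_{1-\alpha}(1_A)\le a\Pr(A)+1-a$. Hence $a=0$. □

## 6 Concluding Remarks

For independent bounded losses, the EVaR is submodular both in the set of members and in nonnegative portfolio weights. Among g-entropic families, diminishing marginal risk at every level identifies the EVaR, up to mixing with the expectation and the degenerate cases. Among spectral risk measures, the property corresponds to the Latała–Oleszkiewicz condition, and no nondegenerate example bounds a VaR at a positive confidence level. These facts give a reason to prefer the EVaR to the CVaR that does not depend on computational cost.

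Two questions are not settled here. The proof of Theorem 5.1 uses all divergence levels, and we have not determined which g-entropic risk measures satisfy P5 at one given level. Nor have we described all law-invariant coherent risk measures satisfying P5. This class is convex, so it contains all mixtures of EVaRs with the spectral risk measures of Theorem 4.1. Proposition 3.1 restricts those of its members that bound a VaR.
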